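\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Quantitative Equivalence of Multiplicative and\\ Jointly Regularized Multitask Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative multitask feature learning writes the parameters of each task as a product of shared and task-specific components. Wang, Bi, Yu and Sun showed that its global minimizers correspond to those of a jointly regularized problem, and later work extended this to local minimizers. We strengthen the equivalence to Kurdyka--\L{}ojasiewicz exponents, which control the convergence rates of descent methods. Our theorem holds at every stationary point, for any number of tasks and factors, all power regularizers, and nonconvex losses. If the joint regularizer is homogeneous of degree less than one, or of degree one with strict complementarity, we determine the exponent exactly. Otherwise we bound it by an explicit multiple of an exponent $\theta$ of the joint problem and its restrictions to fewer features. For two factors with squared $\ell_2$ penalties the bound is $3\theta/2$. It is optimal, and for $\theta\ge 2/3$ the multiplicative problem may have no exponent at all. We show that convex losses never lose the exponent in this way, and we derive a sharp convergence rate for the alternating algorithm.
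\end{abstract}

\section{Introduction}

Multitask feature learning (MTFL) fits several related models together in order to find the features that they need. One strategy penalizes the rows of the parameter matrix jointly, so that a feature is dropped from all tasks at once \cite{obozinski}. Another writes each parameter as the product of an across-task component and a task-specific component, and penalizes the two separately \cite{bi,lozano}. Wang, Bi, Yu and Sun \cite{wang14} connected these strategies (see also \cite{wang16}). Their main theorem states that, for power regularizers, the optimal solutions of the multiplicative problem give exactly the optimal solutions of a joint problem with a mixed-norm regularizer.

The same connection has been studied under the name of Hadamard parametrization \cite{grandvalet,hoff,poon}. It is now known to hold for local minimizers as well \cite{hoff,ziyin}, and Kolb et al.\ \cite{kolb26,kolb25} proved this for a broad class of grouped and deep factorizations. These results locate the solutions. They do not say how flat the objective is around a solution, and hence how quickly an algorithm approaches it.

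Flatness is measured by the Kurdyka--\L{}ojasiewicz (KL) exponent. The composition rules for this exponent need a parametrization of locally constant rank \cite{lipong,josz}, which fails whenever a feature is removed. The closest result to ours is due to Ouyang, Liu, Pong and Wang \cite{olpw}, who treat one task and two factors with squared $\ell_2$ penalties. They show that an exponent $\theta$ of the joint problem yields the exponent $\max\{\theta,1/2\}$ under strict complementarity. Without strict complementarity they obtain $1-\gamma(1-\theta)/2$, provided that the loss is convex and that an additional H\"olderian error bound of order $\gamma$ holds. Ouyang \cite{ouyang} extended both statements to the entrywise square parametrization with a polyhedral regularizer. These works do not cover a component shared between tasks, other penalties on the factors, or more than two factors. Even for one task, they leave open the case of a nonconvex loss without strict complementarity.

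In this paper, we prove an equivalence theorem that covers all of these cases. The outcome depends on whether some removed feature is \emph{degenerate}, meaning that the regularizer does not strictly dominate the loss gradient there. Without degenerate features we obtain a necessary and sufficient condition for each exponent. It applies unconditionally to the multi-level LASSO \cite{lozano}, to the two formulations proposed in \cite{wang14}, and to gating with three or more factors \cite{kolb25}. With degenerate features the exponent grows by at most an explicit factor, and we show that this factor is optimal whenever the joint regularizer is a norm. We then treat convex losses and apply the theory to the algorithm of \cite{wang14}.

\section{The Multiplicative MTFL}

Consider $T$ tasks on $d$ features. The parameter matrix $A\in\R^{d\times T}$ has rows $\alpha^j$ and entries $\alpha_j^t$. Let $L(A)$ be the total loss and $\nabla_jL$ the $j$-th row of its gradient. We assume throughout that $L$ is differentiable and that $\nabla L$ is locally Lipschitz. Norms without a subscript are Euclidean.

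We allow $H\ge2$ factors. The first is a task-specific matrix $B$ with rows $\beta^j$. The others are nonnegative across-task components $c_{j2},\dots,c_{jH}$, and
\[
\alpha^j=c_j\beta^j,\qquad c_j=c_{j2}\cdots c_{jH}.
\]
We collect all factors in $w$ and write $A=\pi(w)$. For positive $\gamma_1,\dots,\gamma_H$ and positive real $k_1=p,k_2,\dots,k_H$, the multiplicative problem is
\begin{equation}\label{mult}
\min_{B,\;c_{jh}\ge0}\;F(w)=L(\pi(w))+\gamma_1\sum_{j=1}^d\|\beta^j\|_p^p+\sum_{h=2}^H\gamma_h\sum_{j=1}^dc_{jh}^{k_h}.
\end{equation}
The framework of \cite{wang14} is the case $H=2$, $k_2=k$. The gating model of \cite{kolb25} has all $k_h=2$.

Put $u_{j1}=p\gamma_1\|\beta^j\|_p^p$, and $u_{jh}=k_h\gamma_hc_{jh}^{k_h}$ for $h\ge2$. We call $w$ \emph{balanced} if $u_{j1}=\dots=u_{jH}$ for every $j$.

\section{Theoretical Analysis}

The joint problem that corresponds to Problem \eqref{mult} is
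\begin{equation}\label{joint}
\min_A\;f(A)=L(A)+\lambda\sum_{j=1}^d\|\alpha^j\|_p^r,\qquad
\frac1r=\sum_{h=1}^H\frac1{k_h},\qquad
\lambda=\frac1r\prod_{h=1}^H(k_h\gamma_h)^{r/k_h}.
\end{equation}
We also use the constants
\[
m=\max\{2,k_1,\dots,k_H\},\qquad \kappa=1-\frac1m,\qquad \mu=2-\frac{\min\{r,2\}}{m}.
\]

Let $\phi$ be continuous on a closed domain. We write $\xi\in\partial\phi(x)$ if $\phi(x')\ge\phi(x)+\ip{\xi}{x'-x}-o(\|x'-x\|)$ as $x'\to x$ in the domain. The point $x$ is \emph{stationary} if $0\in\partial\phi(x)$. We say that $\phi$ has \emph{exponent} $\theta<1$ at $\hat x$ if, for some $C$,
\begin{equation}\label{KL}
(\phi(x)-\phi(\hat x))_+^{\theta}\le C\|\xi\|\qquad\text{for all $x$ near $\hat x$ and all }\xi\in\partial\phi(x).
\end{equation}
This inequality passes to limits, so it agrees with the usual definition by limiting subgradients. Smaller exponents are better. The exponent $1/2$ already gives linear convergence, so we consider $\theta\in[1/2,1)$.

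Given a matrix $\hat A$, we divide the features into three sets.
\begin{itemize}
\item $I$ contains the selected features, those with $\hat\alpha^j\ne0$.
\item $N$ contains the $j\notin I$ for which either $r<1$, or $r=1$ and $\|\nabla_jL(\hat A)\|_{p^*}<\lambda$. Here $p^*=p/(p-1)$, which is defined for $r=1$ because $p>r$.
\item $D$ contains the remaining features, which we call \emph{degenerate}.
\end{itemize}
Thus $D$ is always empty when $r<1$. When $r=1$ and $\hat A$ is stationary for $f$, the condition $D=\emptyset$ is strict complementarity.

For $K\subseteq D$, let $f^K$ be $f$ with the rows in $K$ fixed at zero. This is the joint problem with those features deleted. We say that $f$ has \emph{hereditary exponent} $\theta$ at $\hat A$ if $f^K$ has exponent $\theta$ at $\hat A$ for every $K\subseteq D$. Our main result is the following.

\begin{theorem}\label{main}
\textup{(a)} A point $\hat w$ is a global (local) minimizer of Problem \eqref{mult} if and only if it is balanced and $\pi(\hat w)$ is a global (local) minimizer of Problem \eqref{joint}.

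Now let $\hat w$ be any stationary point of $F$, let $\hat A=\pi(\hat w)$, and let $\theta\in[1/2,1)$.

\textup{(b)} If $F$ has exponent $\theta$ at $\hat w$, then $f$ has hereditary exponent $\theta$ at $\hat A$.

\textup{(c)} Suppose that $D=\emptyset$. Then $F$ has exponent $\theta$ at $\hat w$ if and only if $f$ has exponent $\theta$ at $\hat A$ and, in case $\hat A$ has a zero row, $\theta\ge\kappa$.

\textup{(d)} Suppose that $D\ne\emptyset$. If $f$ has hereditary exponent $\theta<1/\mu$ at $\hat A$, then $F$ has exponent $\mu\theta$ at $\hat w$.
\end{theorem}

The new statements are (b)--(d). The local part of (a) is an instance of the principle in \cite{kolb26}. For $H=2$, the global part is Theorem 1 of \cite{wang14} with a corrected constant: the value $\lambda=2\gamma_1^{k/(p+k)}\gamma_2^{p/(p+k)}$ given there agrees with \eqref{joint} only for $p=k$.

We prove the theorem through four lemmas. The first two extract information about each row from a subgradient of $F$. The third turns this into a subgradient of some $f^K$ at a nearby matrix. The fourth proves the necessary conditions.

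We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ independent of the varying point and subgradient, and $X\asymp Y$ if also $Y\lesssim X$. Let $P(\alpha)=\lambda\|\alpha\|_p^r$. For $A=\pi(w)$, put
\begin{gather*}
a_j=\|\alpha^j\|_p,\qquad P_j=P(\alpha^j),\qquad R_j=\sum_h u_{jh}/k_h,\qquad E_j=R_j-P_j,\\
\delta_j=\max_hu_{jh}-\min_hu_{jh},\qquad \ell_j=\ip{\nabla_jL(A)}{\alpha^j}.
\end{gather*}
The penalty on row $j$ is $R_j$ in \eqref{mult} and $P_j$ in \eqref{joint}. Hence $F(w)=f(A)+\sum_jE_j$.

\begin{lemma}\label{balance}
We have $0\le E_j\le R_j$ and $E_jR_j\lesssim\delta_j^2$, and $E_j=0$ if and only if $\delta_j=0$. Every $A$ has exactly one balanced factorization $w_A$, which is continuous in $A$. If $w$ ranges over a bounded set, $\xi\in\partial F(w)$ and $G=\|\xi\|$, then
\begin{equation}\label{scale}
|\ell_j+u_{jh}|\lesssim GR_j^{1/m}\quad\text{for all }h,\qquad \delta_j\lesssim GR_j^{1/m}.
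\end{equation}
In particular, stationary points are balanced.
\end{lemma}

\begin{proof}
The weights $r/k_h$ sum to one, and
\begin{equation}\label{means}
rR_j=\sum_h\frac r{k_h}u_{jh},\qquad rP_j=\prod_hu_{jh}^{r/k_h}.
\end{equation}
The weighted AM--GM inequality gives $E_j\ge0$ and the case of equality. Both sides of $E_jR_j\lesssim\delta_j^2$ are homogeneous of degree two in $(u_{jh})_h$, so we may assume $rR_j=1$. Then $|u_{jh}-1|\le\delta_j$. For $\delta_j\le1/2$, Taylor expansion at $(1,\dots,1)$ gives $rP_j=1+O(\delta_j^2)$. For $\delta_j>1/2$ the claim is trivial.

By \eqref{means}, balance means that $u_{jh}=r\lambda a_j^r$ for all $h$. This determines
\begin{equation}\label{gate}
c_{jh}=\big(r\lambda a_j^r/(k_h\gamma_h)\big)^{1/k_h}
\end{equation}
and $\beta^j=\alpha^j/c_j$, with $\beta^j=0$ if $\alpha^j=0$. All factors of row $j$ tend to zero with $a_j$, so $w_A$ is continuous.

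Finally, multiply the $h$-th factor of row $j$ by $e^\nu$. This curve is feasible for both signs of $\nu$, and the derivative of $F$ along it at $\nu=0$ is $\ell_j+u_{jh}$. The derivative therefore equals the inner product of $\xi$ with the velocity, whose norm is $\lesssim u_{jh}^{1/k_h}\lesssim R_j^{1/m}$. This is the first estimate in \eqref{scale}. The second follows by subtraction.
\end{proof}

In the next two lemmas, $\hat w$ is stationary, $w$ lies in a small neighborhood of $\hat w$, $\xi\in\partial F(w)$, and $G=\|\xi\|\le1$. Since $\hat w$ is balanced, the $u_{jh}$ are bounded away from zero for $j\in I$, and $R_j$ is small for $j\notin I$.

\begin{lemma}\label{rows}
For each $j$ with $\alpha^j\ne0$ one can choose $g^j\in\nabla_jL(A)+\partial P(\alpha^j)$ so that the following hold.

\textup{(i)} If $j\in I$, then $E_j\lesssim G^2$ and $\|g^j\|\lesssim G$.

\textup{(ii)} If $j\in N$, then $a_j\lesssim R_j\lesssim G^{1/\kappa}$.

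\textup{(iii)} If $j\in D$, then $E_j\lesssim G^{1/\kappa}$. If also $\alpha^j\ne0$, then
\[
\ell_j+P_j\lesssim a_j\|g^j\|\lesssim Ga_j^{r/m}+G^{1/\kappa}.
\]
\end{lemma}

\begin{proof}
Suppose that $\alpha^j\neq0$. Let $Q=\|\cdot\|_p^p$, and let $\xi^j$ be the block of $\xi$ that belongs to $\beta^j$. Varying only $\beta^j=\alpha^j/c_j$ shows that
\[
z^j:=\frac{\xi^j}{c_j}-\nabla_jL(A)\;\in\;\gamma_1c_j^{-p}\,\partial Q(\alpha^j)=\frac{u_{j1}}{pa_j^p}\,\partial Q(\alpha^j).
\]
Now $P=\lambda Q^{r/p}$ is an increasing function of $Q$, with derivative $rP_j/(pa_j^p)$ at $Q=a_j^p$. Applying this function to the subgradient inequality for $Q$ gives $\rho_jz^j\in\partial P(\alpha^j)$, where $\rho_j=rP_j/u_{j1}$. This step is valid for every $p>0$. We set
\begin{equation}\label{gdef}
g^j=\nabla_jL(A)+\rho_jz^j=\frac{\xi^j}{c_j}+(\rho_j-1)z^j .
\end{equation}
Since $rP_j$ is a mean of the $u_{jh}$, we have $|\rho_j-1|\le\delta_j/u_{j1}$.

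(i) Here $c_j$, $u_{j1}$ and $R_j$ are bounded away from zero, $z^j$ is bounded, and $\delta_j\lesssim G$. Both claims follow from Lemma \ref{balance} and \eqref{gdef}.

(ii) From $P_j\le R_j$ and $r\le1$ we get $a_j\lesssim R_j^{1/r}\lesssim R_j$. There is an $\varepsilon>0$ such that, near $\hat w$,
\begin{equation}\label{dominate}
|\ell_j|\le(1-\varepsilon)\,rR_j .
\end{equation}
For $r<1$ this holds because $|\ell_j|\lesssim R_j^{1/r}$. For $r=1$ it holds because $|\ell_j|\le\|\nabla_jL(A)\|_{p^*}a_j\le(1-\varepsilon)P_j$. By \eqref{scale},
\[
\varepsilon R_j\le\frac{\ell_j}r+R_j=\sum_h\frac{\ell_j+u_{jh}}{k_h}\lesssim GR_j^{1/m},
\]
and so $R_j^\kappa\lesssim G$.

(iii) We may assume $R_j>0$. Since $m\ge2$, Lemma \ref{balance} gives $E_j^{2\kappa}\le E_jR_j^{1-2/m}\lesssim G^2$. Now let $\alpha^j\ne0$. Since $p>r\ge1$, the function $Q$ is differentiable, and $\|\nabla Q(\alpha^j)\|\lesssim a_j^{p-1}$. Hence $\|z^j\|\lesssim u_{j1}/a_j$. By \eqref{gdef} and \eqref{scale},
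\[
a_j\|g^j\|\lesssim G\|\beta^j\|_p+\delta_j\lesssim GR_j^{1/m}.
\]
Substitute $R_j=\lambda a_j^r+E_j$ and use $1+1/(m\kappa)=1/\kappa$ to get the stated upper bound. Finally, Euler's identity gives $\ell_j+P_j\le\ell_j+rP_j=\ip{g^j}{\alpha^j}$.
\end{proof}

Estimate (iii) controls $g^j$ when the row is large, and it controls the cost of deleting the row when the row is small. We therefore delete the degenerate rows below a threshold. A fractional power of a residual is also used as a threshold in active-set identification \cite{ffk}.

\begin{lemma}\label{truncate}
Let $\tau=G$ if $D=\emptyset$, and $\tau=G^{1/\mu}$ otherwise. Let $K=\{j\in D:a_j\le\tau\}$, and let $A'$ be $A$ with the rows in $K\cup N$ set to zero. Then $\|A'-\hat A\|\le\|A-\hat A\|$, and there is a $g'\in\partial f^K(A')$ with
\[
\|g'\|\lesssim\tau,\qquad F(w)-f(A')\lesssim\tau^2+|N|\,G^{1/\kappa}.
\]
\end{lemma}

\begin{proof}
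The first claim holds because the deleted rows vanish in $\hat A$. Since $\mu\ge1$, we have $G\le\tau\le1$. Lemma \ref{rows}(ii) then gives $\|A-A'\|\lesssim\tau$. If $D\ne\emptyset$, the inequalities $\mu+r/m\ge2$ and $\mu\ge2\kappa$ give
\begin{equation}\label{tau}
G\tau^{r/m}\le\tau^2,\qquad G^{1/\kappa}\le\tau^2 .
\end{equation}

The function $f^K$ is a differentiable function plus a sum over rows, so we can construct $g'$ row by row. For $j\in N$ we take zero. This is allowed because $\partial P(0)$ is $\R^T$ for $r<1$ and the $\ell_{p^*}$ ball of radius $\lambda$ for $r=1$, so it contains $-\nabla_jL(A')$. For $j\notin K\cup N$ we take $g^j+\nabla_jL(A')-\nabla_jL(A)$, whose norm is $\lesssim\|g^j\|+\tau$. If $j\in I$, then $\|g^j\|\lesssim G\le\tau$. If $j\in D\setminus K$, then $a_j>\tau$. Since $r<m$, Lemma \ref{rows}(iii) and \eqref{tau} give
\[
\|g^j\|\lesssim Ga_j^{r/m-1}+G^{1/\kappa}a_j^{-1}\le2\tau .
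\]

For the objective values, the Lipschitz continuity of $\nabla L$ gives
\[
F(w)-f(A')\le\sum_{j\in K\cup N}(\ell_j+P_j)+\sum_{j=1}^dE_j+C\|A-A'\|^2 .
\]
By Lemma \ref{rows}, the terms with $j\in I$ are $\lesssim G^2\le\tau^2$, and those with $j\in N$ are $\lesssim G^{1/\kappa}$. The terms with $j\in D$ are $\lesssim G\tau^{r/m}+G^{1/\kappa}\le2\tau^2$.
\end{proof}

\begin{lemma}\label{necessary}
Suppose that $F$ has exponent $\theta\in[1/2,1)$ at the stationary point $\hat w$. Then $f$ has hereditary exponent $\theta$ at $\hat A$. If $N\ne\emptyset$, then also $\theta\ge\kappa$.
\end{lemma}

\begin{proof}
Let $K\subseteq D$, let $A$ be near $\hat A$ with its rows in $K$ zero, and let $g\in\partial f^K(A)$, padded with zero rows. The point $w=w_A$ is near $\hat w$, and $F(w)=f(A)$. At $w$, all $H\ge2$ factors of the rows in $K$ vanish. These rows of $\pi(w')$ are therefore $O(\|w'-w\|^2)$, and setting them to zero raises $f$ by at most $O(\|w'-w\|^2)$. Hence
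\[
F(w')\ge f(\pi(w'))\ge f(A)+\ip{g}{\pi(w')-A}-o(\|w'-w\|).
\]
Thus $\pi'(w)^\top g\in\partial F(w)$. Its norm is $\lesssim\|g\|$, so \eqref{KL} for $F$ implies \eqref{KL} for $f^K$.

Now let $j\in N$. If $m=2$, then $\kappa=1/2\le\theta$. Otherwise $m=k_h$ for some $h$. Replace the factors of row $j$ in $\hat w$ by a small feasible vector $x$, and let $\Phi(x)$ be the resulting change in $F$. Then $\Phi(x)=\ell_j+R_j+O(a_j^2)$. By \eqref{dominate} and $a_j\lesssim R_j$, we have $\Phi(x)\asymp R_j\gtrsim\|x\|^m$.

Let $e$ be a coordinate vector of the $h$-th factor, so that $\Phi(\nu e)=\gamma_h\nu^m$ for $\nu\ge0$. For small $\sigma>0$, let $x_\sigma$ minimize $\Phi(x)-\sigma\ip ex$ over the feasible points of a fixed small closed ball. Comparison with the best point $\nu e$ gives
\[
\Phi(x_\sigma)+\sigma^{1/\kappa}\lesssim\sigma\|x_\sigma\|.
\]
Together with $\Phi(x)\gtrsim\|x\|^m$, this yields $\|x_\sigma\|\asymp\sigma^{1/(m-1)}$ and $\Phi(x_\sigma)\asymp\sigma^{1/\kappa}$. In particular $x_\sigma$ lies inside the ball, so $\sigma e\in\partial\Phi(x_\sigma)$.

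The other rows have the same factors as in the stationary point $\hat w$, and their loss gradients have changed by $O(a_j)=O(\sigma)$. So $F$ has a subgradient of norm $\lesssim\sigma$ at this point. Then \eqref{KL} gives $\sigma^{\theta/\kappa}\lesssim\sigma$, and $\theta\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Local minimizers of $F$ are stationary and hence balanced. Part (a) then follows from $F\ge f\circ\pi$, from $F(w_A)=f(A)$, and from the continuity of $\pi$ and $A\mapsto w_A$. Lemma \ref{necessary} gives (b) and the necessity in (c).

For the remaining claims, it suffices to prove \eqref{KL} for $G\le1$, since $F$ is locally bounded. Apply \eqref{KL} for $f^K$ at the matrix $A'$ of Lemma \ref{truncate}. There are finitely many sets $K$, so the constants are uniform. Since $F(\hat w)=f(\hat A)$ and $1/\theta\le2$, we obtain
\[
F(w)-F(\hat w)\lesssim\tau^{1/\theta}+|N|\,G^{1/\kappa}.
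\]
In (c) we have $\tau=G$, and either $N=\emptyset$ or $\theta\ge\kappa$. The right side is then $\lesssim G^{1/\theta}$. In (d) it is $\lesssim\tau^{1/\theta}=G^{1/(\mu\theta)}$ by \eqref{tau}.
\end{proof}

The same proof applies if the $c_{jh}$ may have either sign and are penalized through $|c_{jh}|$, as in \cite{kolb25,olpw}. One uses absolute values in the estimates and gives $w_A$ the signs of $\hat w$. Part (c) then contains the strict complementarity theorem of \cite{olpw}, and adds its converse.

Part (d) is new even in the setting of \cite{olpw}, where $T=1$, $H=2$, $p=k=2$ and $\mu=3/2$. For example, a quadratic function plus a polyhedral one has exponent $1/2$ \cite{lipong}. In that setting, the exponent $3/4$ found in \cite{olpw} for least squares therefore holds for indefinite quadratic losses too. The next theorem shows that (d) cannot be improved when $r=1$.

\begin{theorem}\label{sharp}
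Fix any $T$, any regularizers with $r=1$, and any $\theta\in[1/2,1)$. There is a $C^2$ loss with $d=2$ such that $f$ has hereditary exponent $\theta$ at its unique minimizer $\hat A$, while $F$ has no exponent smaller than $\mu\theta$ at $w_{\hat A}$. In particular, $F$ has no exponent there if $\theta\ge1/\mu$.
\end{theorem}

\begin{proof}
Let $n=1/(1-\theta)\ge2$. We first construct a $C^2$ function $\psi$ of $x=(y,z)\in\R^2$ and points $x_i=(y_i,z_i)\to0$ such that
\begin{gather}
\psi(x)\asymp\|x\|^n,\qquad\|\nabla\psi(x)\|\asymp\|x\|^{n-1},\qquad\psi(y,0)=|y|^n,\label{psi1}\\
\partial_y\psi(x_i)=0,\qquad0<z_i\lesssim\|x_i\|^{n-1}\log(1/\|x_i\|).\label{psi2}
\end{gather}
For $n=2$, take $\psi(x)=\|x\|^2$ and $x_i=(0,2^{-i})$.

For $n>2$, put $\tau_i=i\,2^{-(n-1)i}$ and $x_i=(2^{-i},2\tau_i)$, and use only large $i$. Since $\tau_i=o(2^{-i})$, the closed discs of radius $\tau_i$ about the $x_i$ are disjoint. They lie in $\{z>0\}$. Fix a smooth function $\chi$ on $[0,1]$ that equals one near $0$ and zero near $1$. Let $\Psi$ be the identity outside the discs. On the $i$-th disc, let $\Psi$ rotate $x$ about $x_i$ through the angle $\varphi_i\chi(\|x-x_i\|/\tau_i)$, where $\varphi_i\in[0,2\pi]$.

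The map $\Psi$ is smooth away from the origin, and $\|\Psi(x)\|\asymp\|x\|$. Rescaling each disc to unit radius shows that $\Psi'$ and its inverse are uniformly bounded, and that $\|\Psi''\|\lesssim1/\tau_i$ on the $i$-th disc. Hence $\psi=\|\Psi\|^n$ satisfies \eqref{psi1}. Its Hessian is $O(\|x\|^{n-2}+1/i)$ on the $i$-th disc and $O(\|x\|^{n-2})$ elsewhere, so $\psi$ is also $C^2$ at the origin. The vector $\nabla\psi(x_i)$ is $n\|x_i\|^{n-2}x_i$ rotated through $-\varphi_i$. We choose $\varphi_i$ to make it vertical, which gives \eqref{psi2}.

Next, with $S=\sum_j\sum_{t\ge2}(\alpha_j^t)^2$, define
\[
L(A)=\psi(\alpha_1^1-1,\alpha_2^1)-\lambda(\alpha_1^1+\alpha_2^1)+S,
\qquad\text{so that}\qquad
f=\psi+S+\lambda\sum_j(a_j-\alpha_j^1).
\]
Then $f\ge0$, with equality only at the matrix $\hat A$ whose single nonzero entry is $\hat\alpha_1^1=1$. There $D=\{2\}$.

To check the hereditary exponent, let $A$ be near $\hat A$ and let $g\in\partial f^K(A)$ have small norm $\sigma$. Consider a nonzero row $\alpha^j$, and let $v$ be the gradient of $\|\cdot\|_p$ there. Then $\|v\|_{p^*}=1$, and $v$ has the signs of $\alpha^j$. For $t\ge2$ we have $g_j^t=2\alpha_j^t+\lambda v_t$, so $|\alpha_j^t|+|v_t|\lesssim\sigma$. The equation $g_j^1=\partial_j\psi+\lambda(v_1-1)$ forces $v_1>0$, and then $\|v\|_{p^*}=1$ gives $0\le1-v_1\lesssim\sigma$. It follows that
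\[
|\partial_j\psi|\lesssim\sigma,\qquad a_j-\alpha_j^1=\ip v{\alpha^j}-\alpha_j^1\le\sum_{t\ge2}v_t\alpha_j^t\lesssim\sigma^2 .
\]
The first row is always nonzero. If the second row is nonzero, the first two properties in \eqref{psi1} give $\psi\lesssim\sigma^{1/\theta}$. If it is zero, the third property gives the same bound. In both cases $f(A)\lesssim\sigma^{1/\theta}$, as required.

Finally, let $A_i$ have first column $(1+y_i,z_i)^\top$ and zeros elsewhere, and put $\varepsilon_i=\partial_z\psi(x_i)$. Then $\ell_1=-\lambda a_1$ and $\ell_2=(\varepsilon_i-\lambda)z_i$. Since $\sum_h1/k_h=1$, there is an $h_0$ with $k_{h_0}=m$. Factor the first row in the balanced way, and factor the second so that $u_{2h}=(\lambda-\varepsilon_i)z_i$ for all $h\ne h_0$. By \eqref{means}, $u_{2h_0}=\lambda z_i(1+O(|\varepsilon_i|))$. The resulting points $w_i$ converge to $w_{\hat A}$.

The function $F$ is differentiable at $w_i$, and its partial derivatives in $\beta_j^t$ vanish for $t\ge2$. Each remaining partial derivative is $\ell_j+u_{jh}$ divided by the corresponding variable. It is zero unless $(j,h)=(2,h_0)$, in which case the variable is $\asymp z_i^{1/m}$. Since $\mu=1+\kappa$ for $r=1$,
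\[
\|\nabla F(w_i)\|\lesssim|\varepsilon_i|z_i^{\kappa}\lesssim\|x_i\|^{(n-1)\mu}\log(1/\|x_i\|),
\qquad F(w_i)\ge f(A_i)\gtrsim\|x_i\|^n .
\]
Any exponent of $F$ is therefore at least $\mu(n-1)/n=\mu\theta$.
\end{proof}

The word ``hereditary'' cannot be dropped from (d), even for polynomial losses. Take $T=1$ and $\psi=(z-y^{2M})^2$ in the loss above, where $M$ is a positive integer. Near $\hat A$ we have $f=\psi+\lambda(|z|-z)$. The $z$-component of any subgradient has modulus at least $2\sqrt f$, so $f$ has exponent $1/2$. However, $f^{\{2\}}=y^{4M}$. By (b), $F$ has no exponent below $1-1/(4M)$.

\section{Convex Losses}

We now show that convexity rules out the complete loss of the exponent seen in Theorem \ref{sharp}. We use the following fact \cite[Theorem 5]{bnps}. A convex function $\phi$ has exponent $\theta$ at a minimizer if and only if, near that minimizer,
\begin{equation}\label{growth}
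\dist(x,\arg\min\phi)\lesssim(\phi(x)-\min\phi)^{1-\theta}.
\end{equation}

\begin{theorem}\label{convex}
Let $r=1$, let $L$ be convex, and let $\hat A$ minimize $f$.

\textup{(a)} Let $\eta\in(0,1]$. Suppose that for every $A$ near $\hat A$ there is a minimizer $\bar A$ of $f$ with
\begin{equation}\label{EB}
\|A-\bar A\|\lesssim(f(A)-f(\hat A))^\eta,\qquad\|\bar\alpha^j\|\le2\|\alpha^j\|\quad\text{for all }j\in D.
\end{equation}
Then $F$ has exponent $1-\eta/m$ at $w_{\hat A}$.

\textup{(b)} If $f$ has hereditary exponent $\theta\in[1/2,1)$ at $\hat A$, then \eqref{EB} holds with $\eta=(1-\theta)(2-2\theta)^{|D|}$. If the minimizer is also unique, it holds with $\eta=1-\theta$.

Consequently, $F$ has some exponent at $w_{\hat A}$ if and only if $f$ has some hereditary exponent at $\hat A$.
\end{theorem}

\begin{proof}
(a) We use the setting of Lemma \ref{rows} with $\hat w=w_{\hat A}$, and put $\Delta=F(w)-f(\hat A)\le1$. A nonzero row of a minimizer satisfies $\|\nabla_jL\|_{p^*}=\lambda$. Since $\bar A$ is near $\hat A$, its rows in $N$ must vanish. Convexity gives
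\[
f(A)-f(\bar A)\le\sum_j\big[\ip{\nabla_jL(A)}{\alpha^j-\bar\alpha^j}+P(\alpha^j)-P(\bar\alpha^j)\big].
\]
For $j\in N$ the bracket is $\ell_j+P_j\lesssim G^{1/\kappa}$. For $j\in D$ with $\alpha^j=0$ it is zero. In all other cases it is at most $\|g^j\|\,\|\alpha^j-\bar\alpha^j\|$. This is $\lesssim G\Delta^\eta$ for $j\in I$. For $j\in D$, Lemma \ref{rows}(iii) and \eqref{EB} bound it by a constant times
\[
\big(Ga_j^{1/m}+G^{1/\kappa}\big)\min\{1,\Delta^\eta/a_j\}\le G\Delta^{\eta/m}+G^{1/\kappa}.
\]
Adding $\sum_jE_j\lesssim G^{1/\kappa}$ gives $\Delta\lesssim G\Delta^{\eta/m}+G^{1/\kappa}$. Hence either $\Delta^{1-\eta/m}\lesssim G$ or $\Delta^\kappa\lesssim G$, and the second implies the first.

(b) If the minimizer is unique, take $\bar A=\hat A$ and use \eqref{growth}. In general, put $\Delta=f(A)-f(\hat A)$ and $K_0=\emptyset$. Given $K_i\subseteq D$, let $A_i$ be $A$ with the rows in $K_i$ set to zero. Let $\bar A_i$ be the minimizer of $f^{K_i}$ nearest to $A_i$, and put $\varepsilon_i=\|A-\bar A_i\|$. The matrix $\bar A_i$ also minimizes $f$, because $\hat A$ is feasible for $f^{K_i}$. By \eqref{growth}, $\varepsilon_0\lesssim\Delta^{1-\theta}$.

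If $\bar A_i$ satisfies the second condition in \eqref{EB}, we stop. Otherwise some $j\in D\setminus K_i$ violates it, and we put $K_{i+1}=K_i\cup\{j\}$. The violation implies $\|\alpha^j\|\le\varepsilon_i$. The rows of $A$ in $K_i$ obey the same bound, since they vanish in $\bar A_i$. Thus $\|A-A_{i+1}\|\lesssim\varepsilon_i$. Optimality of $\bar A_i$ gives $\|\nabla_lL(A)\|_{p^*}\le\lambda+C\varepsilon_i$ for every row $l$. Therefore
\[
f(A_{i+1})-f(A)\le\sum_{l\in K_{i+1}}(-\ell_l-\lambda a_l)+C\varepsilon_i^2\lesssim\varepsilon_i^2 .
\]
Applying \eqref{growth} to $f^{K_{i+1}}$ gives $\varepsilon_{i+1}\lesssim\varepsilon_i+(\Delta+\varepsilon_i^2)^{1-\theta}$. By induction, $\varepsilon_i\lesssim\Delta^{(1-\theta)(2-2\theta)^i}$. The process stops at some $i\le|D|$, which proves (b). The last statement follows from (a), (b) and Theorem \ref{main}(b).
\end{proof}

Part (a) is a multitask counterpart of the convex result in \cite{olpw}, whose exponent has the same form with $m=2$ and $\eta=\gamma(1-\theta)$. Part (b) may give a weaker exponent than theirs when their error bound holds. In return, its hypothesis is necessary for $F$ to have any exponent.

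\section{Optimization Algorithm}

Exponents yield convergence rates through the following result of \cite[Theorem 2.9]{abs} and \cite[Theorem 3.4]{fgp}. Suppose that a bounded feasible sequence satisfies
\begin{equation}\label{descent}
\|x^{s+1}-x^s\|^2\lesssim F(x^s)-F(x^{s+1}),\qquad\dist(0,\partial F(x^{s+1}))\lesssim\|x^{s+1}-x^s\|,
\end{equation}
and that $F$ has exponent $\theta$ at a cluster point $\hat x$. Then $x^s\to\hat x$. The convergence is linear if $\theta=1/2$, and $F(x^s)-F(\hat x)=O(s^{-1/(2\theta-1)})$ if $\theta>1/2$. Theorem \ref{main} thus gives rates for every method that satisfies \eqref{descent}.

We apply this to the alternating algorithm of \cite{wang14} with $H=2$ and $p=k=2$. Starting from $c^0=(1,\dots,1)$, it repeats two steps for $s=1,2,\dots$:
\begin{enumerate}
\item Minimize $F$ over $B$ with $c=c^{s-1}$ fixed. Call the result $w^s=(B^s,c^{s-1})$, and put $A^s=\pi(w^s)$.
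\item Compute $c^s$ from $A^s$ by \eqref{gate}.
\end{enumerate}
This is iteratively reweighted ridge estimation without smoothing.

\begin{theorem}\label{algorithm}
Let $H=2$, $p=k=2$ and $L(A)=\mathcal L(\mathcal XA)$, where $\mathcal X$ is linear and $\mathcal L$ is $C^2$, bounded below, and has a positive definite Hessian everywhere. This includes the least squares and logistic losses with arbitrary data. Then $F$ has exponent $3/4$ at every stationary point, the iterates $A^s$ converge to a matrix $\hat A$, and
\[
f(A^s)-f(\hat A)=O(s^{-2}).
\]
This order cannot be improved in general. The convergence is linear if $D=\emptyset$ at $\hat A$. If no iterate has a zero row, then $\hat A$ minimizes $f$.
\end{theorem}

\begin{proof}
We first recall why $f$ has exponent $1/2$ at every point $\hat A$; this is the known error bound for the group LASSO \cite{tseng}. Near a point that is not a minimizer, the subgradients are bounded away from zero and there is nothing to prove. At a minimizer, put $e^j=-\nabla_jL(\hat A)/\lambda$, so that $\|e^j\|\le1$. Let $C_j$ be the ray spanned by $e^j$ if $\|e^j\|=1$, and $\{0\}$ otherwise. Then $\hat\alpha^j\in C_j$, and near $\hat A$,
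\begin{align*}
f(A)-f(\hat A)&=L(A)-L(\hat A)-\ip{\nabla L(\hat A)}{A-\hat A}+\lambda\sum_j\big(\|\alpha^j\|-\ip{e^j}{\alpha^j}\big)\\
&\gtrsim\|\mathcal X(A-\hat A)\|^2+\sum_j\dist(\alpha^j,C_j)^2 .
\end{align*}
The zero set of the last expression is a polyhedron of minimizers. By Hoffman's bound \cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So \eqref{growth} holds with $\theta=1/2$. The same argument applies to each $f^K$. Theorem \ref{main} now gives $F$ the exponent $3/4$, and the exponent $1/2$ if $D=\emptyset$.

Next, put $\tilde w^s=w_{A^s}$. We verify \eqref{descent} for the sequence $w^1,\tilde w^1,w^2,\tilde w^2,\dots$. It is bounded because $F$ is coercive and does not increase along it. At $w^s$, let $v_j=\sqrt{\gamma_1}\|\beta^j\|$ and $v_j'=\sqrt{\gamma_2}\,c_j$, and put $b_s=\|v-v'\|$. Balancing moves both $v_j$ and $v_j'$ to their geometric mean and only rescales $\beta^j$. Hence
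\[
F(w^s)-F(\tilde w^s)=b_s^2,\qquad\|w^s-\tilde w^s\|\asymp b_s .
\]
Optimality in step 1 gives $\nabla_BF(w^s)=0$, that is, $\beta^j=-c_j\nabla_jL(A^s)/(2\gamma_1)$. So $v_j\lesssim v_j'$. The partial derivative in $c_j$ is $2(v_j'^2-v_j^2)/c_j$ if $c_j>0$, and zero otherwise. Thus $\|\nabla F(w^s)\|\lesssim b_s$, and $\|\nabla F(\tilde w^s)\|\lesssim b_s$ by Lipschitz continuity. This proves \eqref{descent} for the move from $w^s$ to $\tilde w^s$.

For the move from $\tilde w^s$ to $w^{s+1}$, strong convexity in $B$ gives $F(\tilde w^s)-F(w^{s+1})\ge\gamma_1\|w^{s+1}-\tilde w^s\|^2$. Since $\tilde w^s$ is balanced, we also have $\|\nabla F(w^{s+1})\|\lesssim b_{s+1}\lesssim\|w^{s+1}-\tilde w^s\|$. By \eqref{descent} the steps tend to zero. Hence the gradients tend to zero, and every cluster point is stationary. Convergence and the rates follow, because $f(A^s)=F(\tilde w^s)$.

The two steps together give
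\begin{equation}\label{recursion}
(\alpha^j)^{s+1}=-\lambda^{-1}\|(\alpha^j)^s\|\,\nabla_jL(A^{s+1}).
\end{equation}
If a row never vanishes and tends to zero, then \eqref{recursion} forces $\|\nabla_jL(\hat A)\|\le\lambda$. If it has a nonzero limit, then $\nabla_jL(\hat A)=-\lambda\hat\alpha^j/\|\hat\alpha^j\|$. These are the optimality conditions for $f$. Arguments of this last kind are standard for reweighting methods; see \cite{figueiredo}.

Finally, take $d=T=1$ and $L(\alpha)=(\alpha-\lambda)^2/2$. The iterates are positive, and \eqref{recursion} becomes $1/A^{s+1}=1/A^s+1/\lambda$. Hence $f(A^s)-f(0)=(A^s)^2/2\sim\lambda^2/(2s^2)$.
\end{proof}

\section{Five Formulations}

Table \ref{table} specializes Theorem \ref{main} to the four formulations compared in \cite{wang14} and to deep gating \cite{kolb25}. All five have $m=2$, so the condition $\theta\ge\kappa$ is automatic.

1. The last four formulations have $r<1$. For every loss and at every stationary point, the multiplicative and joint problems then have exactly the same exponents in $[1/2,1)$. In particular, the factorization keeps the exponent $1/2$ whenever the joint problem has it.

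2. The first formulation is the only one with a convex joint regularizer, and it is the only one whose exponent can deteriorate. By Theorem \ref{sharp}, neither the factor $3/2$ nor the threshold $2/3$ can be improved.

\begin{table}[ht]
\caption{The exponent of Problem \eqref{mult} when Problem \eqref{joint} has hereditary exponent $\theta\ge1/2$.}\label{table}
\centering\small
\begin{tabular}{llll}
\hline
Formulation & Row regularizer & $\lambda$ & Exponent of $F$\\
\hline
$(p,k)=(2,2)$ & $\|\alpha^j\|_2$ & $2(\gamma_1\gamma_2)^{1/2}$ & $\theta$ if $D=\emptyset$; else $3\theta/2$, for $\theta<2/3$\\
$(p,k)=(1,1)$ & $\|\alpha^j\|_1^{1/2}$ & $2(\gamma_1\gamma_2)^{1/2}$ & $\theta$\\
$(p,k)=(2,1)$ & $\|\alpha^j\|_2^{2/3}$ & $3(\gamma_1\gamma_2^2/4)^{1/3}$ & $\theta$\\
$(p,k)=(1,2)$ & $\|\alpha^j\|_1^{2/3}$ & $3(\gamma_1^2\gamma_2/4)^{1/3}$ & $\theta$\\
$H\ge3$, all $k_h=2$ & $\|\alpha^j\|_2^{2/H}$ & $H(\gamma_1\cdots\gamma_H)^{1/H}$ & $\theta$\\
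\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have extended the equivalence between multiplicative and jointly regularized MTFL from minimizers to KL exponents. Without degenerate features, the exponent of the multiplicative problem is determined exactly. With them, a hereditary exponent $\theta<1/\mu$ of the joint problem yields the exponent $\mu\theta$, with no convexity assumption. The results are optimal for $r\le1$, which is the range in which the regularizer induces row sparsity.

Three questions remain. For $r>1$ we have proved the bound in Theorem \ref{main}(d) but not its optimality. For $\theta>1/2$ the losses in Theorem \ref{sharp} are only shown to be $C^2$, so a smaller factor may hold for analytic losses. We also do not know whether the dependence on $|D|$ in Theorem \ref{convex} is necessary.

\end{document}
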